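# Exact Conditions for a Ridge to Reduce EPMC of the Linear Classification Rule with Equal Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoerl and Kennard showed that, whatever the parameters, some ridge improves on least squares. We ask whether the same is true of linear discriminant analysis (LDA), judged by the expected probability of misclassification (EPMC). We treat two normal populations of dimension $p\ge2$ with distinct means, a common covariance matrix and equal sample sizes. The pooled covariance matrix has $n$ degrees of freedom, and for $p>n$ LDA means the limit of the ridge rule. For a nonrandom ridge, the answer is yes if and only if $p=n$ or $p=n+1$. For any other $(n,p)$ and any Mahalanobis distance, there are populations for which every positive ridge increases EPMC. For $n\ge p$, we find the exact threshold at which a small ridge turns from beneficial to harmful. In the same range, a small ridge proportional to the trace of the sample covariance matrix is beneficial for all populations if and only if $n=p$. All results hold in finite samples.

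*Key words and phrases:* Existence theorem, finite sample, linear discriminant analysis, misclassification error, multivariate normal, ridge-type estimation, Wishart distribution.

## 1 Introduction

Let $\Pi_1$ and $\Pi_2$ be the populations $\mathcal N_p(\mu_1,\Sigma)$ and $\mathcal N_p(\mu_2,\Sigma)$, and let $x$ be an observation to be assigned to one of them. Training samples of sizes $N_1$ and $N_2$ give the means $\bar x_1,\bar x_2$ and the pooled matrix $S$ of sums of squares and products. Put $N=N_1+N_2$ and $n=N-2$. Ridge-type linear discriminant analysis (RLDA) uses the rule

$$
L_\lambda=(\bar x_1-\bar x_2)'(S+\lambda I)^{-1}\{x-\tfrac12(\bar x_1+\bar x_2)\}>(\text{resp.}<)\,0\ \Longrightarrow\ x\in\Pi_1\ (\text{resp. }\Pi_2). \tag{1.1}
$$

Its EPMC is $e(\lambda)=P[L_\lambda<0\mid x\in\Pi_1]$, and LDA is the case $\lambda=0$. If $p>n$, we define LDA by letting $\lambda\downarrow0$, which gives the maximal data piling direction of Ahn and Marron (2010).

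Ridge rules of this kind go back to DiPillo (1976) and Friedman (1989). Loh (1995) studied their EPMC for fixed $p$ and large $n$. For $p$ proportional to $n$, approximations were given by Dobriban and Wager (2018), Wang and Jiang (2018) and Zhang, Pu, Yan and Hu (2025). Chang, Ahn and Jung (2021) showed that a negative ridge can be optimal when $p\to\infty$ under a spiked model. Kobak, Lomond and Sanchez (2020) and Wu and Xu (2020) found the same phenomenon in regression. Tsigler, Chamon, Frei and Bartlett (2025) gave finite-sample bounds, up to constant factors, for ridge classification in overparameterized models.

The work closest to ours is Kubokawa, Hyodo and Srivastava (2011), referred to below as KHS. From a second-order expansion, they derived an inequality under which RLDA improves on LDA. For $N_1=N_2$, they observed that it is satisfied by all parameters when $n\le p^2/(p-1)$. This range is excluded by their assumption $n>p+7$, but the observation raises two questions.

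(I) Are there values of $(n,p)$ for which every pair of populations admits a $\lambda>0$ with $e(\lambda)<e(0)$? This would be the counterpart for classification of the existence theorem of Hoerl and Kennard (1970).

(II) What is the exact condition that the inequality of KHS approximates?

We answer both questions for $N_1=N_2$ and $p\ge2$. The existence theorem in (I) holds precisely when $p\in\{n,n+1\}$. Thus each dimension has exactly one common sample size, $N_1=N_2=\lfloor p/2\rfloor+1$, at which a suitable ridge is guaranteed to help. For (II), when $n\ge p$, the sign of $e'(0)$ is decided by a linear inequality between two functionals of $\Sigma^{-1}$. To our knowledge these are the first exact results on either question. The approximations and bounds cited above cannot distinguish, for example, $p=n$ from $p=n-1$.

Our tool is an exact formula for $e'(\lambda)$, valid on both sides of $p=n$. It comes from the change of variables that underlies the Kac–Rice formula (see Azaïs and Wschebor (2009)). Its sign is then determined by reflection arguments.

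The formula is derived in Section 2. Section 3 answers (II), and Section 4 answers (I). Section 5 treats the random ridge used by KHS, and Section 6 contains concluding remarks. Three of the proofs are placed in the appendix.

## 2 Exact Derivative of EPMC for RLDA

We use the notation

$$
\delta=\mu_1-\mu_2,\quad \Delta^2=\delta'\Sigma^{-1}\delta,\quad \Omega=\Sigma^{-1},\quad m=n-p,\quad \nu=m+1,\quad k=\max(0,-\nu).
$$

The following conditions are in force throughout.

(A1) $N_1=N_2\ge2$ and $p\ge2$.

(A2) $\Sigma$ is positive definite and $\delta\neq0$.

A small ridge is called *beneficial* if $e(\lambda)<e(0)$ for all sufficiently small $\lambda>0$, and *harmful* if $e(\lambda)>e(0)$ for all such $\lambda$. The letter $K$ denotes positive constants that depend only on $(n,p,\Delta)$.

After a rotation of the data, $\Sigma^{-1/2}\delta=\Delta\xi$ with $\xi=(1,0,\dots,0)'$. For $x\in\Pi_1$, the score $L_\lambda$ then has the sign of $d'(W+\lambda\Omega)^{-1}y$, where $W=\Sigma^{-1/2}S\Sigma^{-1/2}\sim\mathcal W_p(I,n)$, $d\sim\mathcal N_p(\alpha\xi,I)$ and $y\sim\mathcal N_p(\beta\xi,I)$ are independent, and

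$$
\alpha=\frac{\Delta}{2}\sqrt N,\qquad \beta=\frac\Delta2\sqrt{\frac N{N+1}}. \tag{2.1}
$$

Let $u_\lambda$ and $v$ be the unit vectors in the directions of $(W+\lambda\Omega)^{-1}d$ and $d$. The limit $u_0=\lim_{\lambda\downarrow0}u_\lambda$ exists almost surely, since $\lambda(S+\lambda I)^{-1}$ tends to the projection onto $\ker S$ when $S$ is singular. Writing $\Phi$ and $\phi$ for the standard normal distribution function and density, we have

$$
e(\lambda)=E[\Phi(-\beta\xi'u_\lambda)],\qquad \lambda\ge0. \tag{2.2}
$$

In particular, $e$ is continuous at $0$. The density of $v$ on the unit sphere is

$$
f(v_1)=(2\pi)^{-p/2}\int_0^\infty t^{p-1}e^{-(t^2-2\alpha tv_1+\alpha^2)/2}\,dt,
$$

which is continuous and strictly increasing in $v_1$.

For a unit vector $u$, put $P_u=I-uu'$. For a nonnegative definite $A$ with $u'Au>0$, put $A/u=A-Auu'A/(u'Au)$. This matrix annihilates $u$. Its determinant, inverse and adjugate are taken on $u^\perp$. For unit vectors $u$ and $v$, define

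$$
c=u'v,\qquad \rho=(u'\Omega u)v-c\,\Omega u. \tag{2.3}
$$

Note that $\rho\in u^\perp$. Integrals in $du$ and $dv$ refer to surface measure on the unit sphere.

**Lemma 2.1** *Suppose that $\lambda>0$, or that $\lambda=0$ and $n\ge p$. Put $M=W+\lambda\Omega$.*

*(i) With $u=u_\lambda$, we have $\partial u_\lambda/\partial\lambda=(M/u)^{-1}\rho/c$.*

*(ii) For every measurable $G\ge0$,*

$$
E[G(u_\lambda,v,W)]=K\iint_{c>0}f(v_1)\int_0^\infty t^{\nu/2-1}e^{-|g|^2/(2t)}E_V[\det(M/u)\,G(u,v,W)]\,dt\,du\,dv. \tag{2.4}
$$

*On the right, $g=(tv+\lambda\rho)/c$, $W=gg'/t+V$, and $V\sim\mathcal W_{p-1}(I,n-1)$ on $u^\perp$. There $M/u=V+\lambda(\Omega/u)+\kappa\rho\rho'$ for a scalar $\kappa\ge0$.*

**Proof.** We have $Mu_\lambda=\mu v$ with $\mu>0$. Differentiate this equation and multiply on the left by $I-vu'/c$. This matrix annihilates $v$, and sends $M$ to $M/u$ and $\Omega u$ to $-\rho/c$. This proves (i).

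For fixed $W$, the map $u\mapsto v=Mu/|Mu|$ is a diffeomorphism of the sphere. Its Jacobian is

$$
\det M/|Mu|^p=(u'Mu)|Mu|^{-p}\det(M/u).
$$

Change variables from $v$ to $u$, and then hold $u$ fixed. Put $g=Wu$, $t=u'g$ and $V=W/u$. By the usual partition of a Wishart matrix (Muirhead (1982), Section 3.2), $V\sim\mathcal W_{p-1}(I,n-1)$ is independent of $g$, $t\sim\chi^2_n$, and $P_ug\mid t\sim\mathcal N(0,tP_u)$. These facts also hold for $n<p$, as is seen by writing $W=X'X$ and conditioning on $Xu$. Hence $g$ has density $Kt^{\nu/2-1}e^{-|g|^2/(2t)}$ on $\{t>0\}$.

Now use the polar coordinates $g+\lambda\Omega u=\mu v$. Then $t=\mu c-\lambda u'\Omega u$, $g=(tv+\lambda\rho)/c$ and

$$
(u'Mu)|Mu|^{-p}\,dg=c\,d\mu\,dv=dt\,dv.
$$

This gives (2.4).

Finally, $M=V+\lambda(\Omega/u)+M_2$, where $M_2=gg'/t+\lambda\Omega uu'\Omega/(u'\Omega u)$. The first two terms annihilate $u$. The range of $M_2/u$ lies in $\mathrm{span}(v,\Omega u)\cap u^\perp=\mathrm{span}(\rho)$, which gives the last assertion. ■

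Let $a_1,\dots,a_{p-1}$ be the eigenvalues of $\Omega/u$ on $u^\perp$. Let $T_j$ be the operator on $u^\perp$ with the same eigenvectors, whose $i$-th eigenvalue is the $j$-th elementary symmetric function of $\{a_l:l\ne i\}$. Thus $T_0=P_u$, and $T_j$ depends continuously on $\Omega/u$. Define

$$
B=\sum_{j=k}^{p-2}\frac{\lambda^{j-k}}{(\nu+j)!}T_j,\qquad
H=\exp\Big(-\frac{\lambda\rho'v}{c^2}\Big)\,\psi_{|\nu|}\Big(\frac{\lambda|\rho|}{c^2}\Big), \tag{2.5}
$$

where $\psi_j(s)=\int_0^\infty t^{j/2-1}e^{-t/2-s^2/(2t)}dt$. The function $\psi_j$ is decreasing, and $\psi_j(0)<\infty$ for $j\ge1$.

**Theorem 2.1** *For every $\lambda>0$, we have $e'(\lambda)=D(\lambda,\Omega)$, where*

$$
D(\lambda,\Omega)=-K\iint\phi(\beta u_1)f(v_1)\,\frac{|c|^{|\nu|-1}}{|\rho|^{k}}\,(\xi'B\rho)\,H\,du\,dv. \tag{2.6}
$$

**Proof.** Since $|\partial u_\lambda/\partial\lambda|\le\|M^{-1}\|\|\Omega\|\le\|\Sigma\|\|\Omega\|/\lambda$, we may differentiate (2.2) under the expectation and apply Lemma 2.1. The factor $\det(M/u)$ turns $(M/u)^{-1}$ into the adjugate. By Cramer's rule,

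$$
\mathrm{adj}\{V+\lambda(\Omega/u)+\kappa\rho\rho'\}\rho=\mathrm{adj}\{V+\lambda(\Omega/u)\}\rho .
$$

In an eigenbasis of $\Omega/u$, the expectation of the last adjugate is diagonal, because the law of $V$ is invariant under sign changes of the coordinates. A principal minor of $V$ of order $l$ has mean $(n-1)(n-2)\cdots(n-l)$. Expanding the diagonal cofactors therefore gives

$$
E_V[\mathrm{adj}\{V+\lambda(\Omega/u)\}]=(n-1)!\,\lambda^kB .
$$

Next, substitute $t=c^2s$ if $\nu\ge0$, and $t=\lambda^2|\rho|^2/(c^2s)$ if $\nu<0$. This yields

$$
\frac1c\int_0^\infty t^{\nu/2-1}e^{-|g|^2/(2t)}dt=\lambda^{-k}c^{|\nu|-1}|\rho|^{-k}H .
$$

We obtain (2.6) with the integral restricted to $c>0$. The integrand of (2.6) is even in $u$, so the restriction can be dropped. ■

Two bounds will be used repeatedly:

$$
\exp(-\lambda\rho'v/c^2)\le e^{\lambda\|\Omega\|/4},\qquad |\rho|\ge|P_v\rho|=|c|\,|P_v\Omega u|. \tag{2.7}
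$$

The first follows from $(u-cv/2)'\Omega(u-cv/2)\ge0$.

**Lemma 2.2** *Let $\nu\neq0$. Then (2.6) defines a jointly continuous function of $\lambda\ge0$ and of nonnegative definite $\Omega$ with rank at least $k+1$. In particular, $e'(0)=D(0,\Omega)$ for positive definite $\Omega$.*

**Proof.** Along a convergent sequence of arguments, the integrand converges almost everywhere, and $B$ and $H$ stay bounded. If $k\le1$, the whole integrand stays bounded.

If $k\ge2$, it is at most a constant times $|P_v\Omega u|^{1-k}$, by (2.7). The $k$-th singular value of $P_v\Omega$ is at least the $(k+1)$-th largest eigenvalue of $\Omega$. Hence, for each $s<k$, the integral $\int|P_v\Omega u|^{-s}du$ is bounded uniformly in $v$ and along the sequence. Taking $s\in(k-1,k)$ gives uniform integrability. ■

## 3 Exact Condition for Improvement by a Small Ridge

In this section $n\ge p$. The condition involves

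$$
\omega=\frac{\delta'\Sigma^{-2}\delta}{\Delta^2}=\Omega_{11},\qquad \bar\omega=\frac{\operatorname{tr}\Sigma^{-1}-\omega}{p-1}.
$$

These are the precision along $\xi$ and the average precision orthogonal to $\xi$. Let $a=(p+1)/2$ and $b=N/2$, and write $(a)_i$ for the rising factorial. For $i,l\ge0$, define

$$
q_{il}=\frac{(b)_{i+l}}{(a+3/2)_{i+l}}\,\frac{(a)_i(a)_l}{(b)_i(b)_l}\,\frac{(\alpha^2/2)^i(\beta^2/2)^l}{i!\,l!},\qquad
\theta(\Delta)=N+\frac{2\sum_{i,l}(i+l)q_{il}}{\sum_{i,l}q_{il}}. \tag{3.1}
$$

The next theorem is proved in Section A.1.

**Theorem 3.1** *Assume (A1), (A2) and $n\ge p$. Then*

$$
e'(0)=-K\{\theta(\Delta)\,\bar\omega-m\,\omega\}. \tag{3.2}
$$

*The function $\theta$ is continuous and strictly increasing in $\Delta$, and*

$$
N+\max(\alpha^2-3,\,0)<\theta(\Delta)<N+\alpha^2+\beta^2. \tag{3.3}
$$

By (3.3), $\theta$ increases from $N$ to infinity. This gives the following corollary.

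**Corollary 3.1** *Under the same assumptions, fix $\Sigma$ and the direction of $\delta$. If $m\omega\le N\bar\omega$, a small ridge is beneficial for every $\Delta>0$. Otherwise there is a unique $\Delta_*>0$ such that a small ridge is harmful for $\Delta<\Delta_*$ and beneficial for $\Delta>\Delta_*$.*

The first alternative holds for every $\delta$ whenever $m$ times the condition number of $\Sigma$ is at most $N$.

**Remark 3.1** For $N_1=N_2$, the inequality displayed before Proposition 2.1 of KHS reads

$$
m\omega\le(n+N\Delta^2/4)\operatorname{tr}\Sigma^{-1}/p .
$$

By (3.3), the difference $\theta(\Delta)-(n+N\Delta^2/4)$ lies between $-1$ and $2+\Delta^2/4$ for all $n\ge p$. So their coefficient is accurate even in small samples. However, $\operatorname{tr}\Sigma^{-1}/p$ has to be replaced by $\bar\omega$. This decides question (I), since $p\omega/\operatorname{tr}\Sigma^{-1}$ is at most $p$, whereas $\omega/\bar\omega$ is unbounded.

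**Remark 3.2** The simulation designs of KHS all have $\omega\le\bar\omega$, so those with $N_1=N_2$ fall under the first alternative. Harmful cases need not be extreme, however. Take their setting $p=10$, $N_1=N_2=20$ and $\Delta^2=2$. Then $m=28$ and $57<\theta<60.5$. Let $\Sigma=\operatorname{diag}(s,1,\dots,1)$, with $\delta$ on the first axis. A small ridge is beneficial for $s=0.5$ and harmful for $s=0.45$.

## 4 Existence of an Improving Ridge

To show that no ridge at all improves on LDA, we must control $D(\lambda,\Omega)$ for every $\lambda$. We first do so for certain singular matrices $\Omega$.

Partition vectors as $u=(u_{(1)}',u_{(2)}')'$, where $u_{(1)}$ has $k+1$ components. Note that $k+1<p$. Put

$$
r=|u_{(1)}|,\qquad z_1=u_{(1)}'v_{(1)},\qquad z_2=u_{(2)}'v_{(2)},\qquad P=\operatorname{diag}(I_{k+1},0).
$$

Fix $u$, and let $R_2$ be the reflection in the hyperplane orthogonal to $(0',u_{(2)}')'$. It reverses the sign of $z_2$ and leaves $v_{(1)}$ unchanged. Let $R_1$ be any reflection acting only on $v_{(1)}$, and let $G$ be a function of $v$ that is invariant under $R_1R_2$. Then the sum of $f(v_1)u_1z_2G(v)$ over the four points $v,R_1v,R_2v,R_1R_2v$ equals

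$$
u_1z_2\,\{f(v_1)-f((R_1v)_1)\}\,\{G(v)-G(R_2v)\}. \tag{4.1}
$$

**Lemma 4.1** *Let $\nu\ne0$ and $\Omega=\operatorname{diag}(\Omega_1,0)$, where $\Omega_1$ is positive definite of order $k+1$. Then*

$$
D(\lambda,\Omega)=K\det\Omega_1\iint\phi(\beta u_1)f(v_1)\,u_1z_2\,G\,du\,dv,\qquad G=\frac{|c|^{|\nu|-1}}{|\rho|^k}H. \tag{4.2}
$$

*Moreover, $D(\lambda,P)>0$ for every $\lambda>0$, and $D(0,P)>0$ if $|\nu|\ge2$.*

**Proof.** The matrix $\Omega/u$ has rank $k$. Its kernel is spanned by $(u_{(1)}',0')'$ and the last $p-k-1$ coordinate vectors. The product of its nonzero eigenvalues is $r^2\det\Omega_1/(u'\Omega u)$. Hence $T_j=0$ for $j>k$, and on $u^\perp$ the operator $T_k$ is this product times the orthogonal projection onto the kernel.

Since $u'\rho=0$, we have $u_{(1)}'\rho_{(1)}=-u_{(2)}'\rho_{(2)}=-(u'\Omega u)z_2$. Therefore

$$
\xi'T_k\rho=-u_1z_2\det\Omega_1, \tag{4.3}
$$

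and (4.2) follows.

For $\Omega=P$, we have $z_1^2\le r^2$ and

$$
c=z_1+z_2,\qquad |\rho|^2=r^2(r^2-z_1^2+z_2^2),\qquad \rho'v=r^2-z_1^2-z_1z_2 .
$$

Let $R_1$ be the reflection in the hyperplane orthogonal to $(u_{(1)}',0')'$. It reverses $z_1$ and changes $v_1$ by $-2u_1z_1/r^2$. The function $G$ is invariant under $R_1R_2$.

From each orbit, choose the point with $u_1z_1>0$ and $u_1z_2>0$. The first two factors in (4.1) are then positive. Passing from $v$ to $R_2v$ leaves $|\rho|$ unchanged, decreases $|c|$, and increases $\rho'v$ to a positive value. It therefore increases both $\rho'v/c^2$ and $|\rho|/c^2$. Consequently $G(v)>G(R_2v)$ if $\lambda>0$ or $|\nu|\ge2$. ■

When $|\nu|=1$, the same calculation gives $D(0,P)=0$. For $\nu=1$, Theorem 3.1 shows that the derivative at $0$ is negative for every positive definite $\Omega$. For $\nu=-1$, the tie can be broken in the opposite direction, as shown in Section A.2.

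**Lemma 4.2** *Let $\nu=-1$ and $\Omega_\eta=\operatorname{diag}(1+\eta,1,0,\dots,0)$. There are $\lambda_1,\eta_1>0$ such that $D(\lambda,\Omega_\eta)>0$ for $0\le\lambda\le\lambda_1$ and $0<\eta\le\eta_1$.*

We can now answer question (I).

**Theorem 4.1** *Assume (A1), and let the ridge be nonrandom.*

*(i) If $p=n$ or $p=n+1$, then for every $(\delta,\Sigma)$ satisfying (A2) there is $\lambda_0>0$ such that $e(\lambda)<e(0)$ for $0<\lambda<\lambda_0$.*

*(ii) For any other $(n,p)$ and any $\Delta>0$, there are a positive definite $\Sigma$ and a vector $\delta$ with $\delta'\Sigma^{-1}\delta=\Delta^2$ such that $e(\lambda)>e(0)$ for every $\lambda>0$.*

**Proof.** (i) The case $p=n$ is (3.2) with $m=0$. Let $p=n+1$, so that $\nu=k=0$. As $\lambda\downarrow0$, we have $B=P_u+O(\lambda)$ uniformly in $u$. Hence

$$
\xi'B\rho=(u'\Omega u)v_1-c\,\xi'\Omega u+O(\lambda|\rho|).
$$

Let $I_1,I_2,I_3$ be the corresponding parts of the double integral in (2.6).

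The function $\psi_0/2$ is the modified Bessel function of the second kind of order zero. Thus $s\psi_0(s)$ is bounded, and $\psi_0(s)\sim2\log(1/s)$ as $s\downarrow0$. The first fact and (2.7) give $I_3=O(1)$. The second fact, together with $|\rho|/c^2\ge|P_v\Omega u|$, gives $I_2=O(\log(1/\lambda))$. Here we use that $\|P_v\Omega\|$ is bounded away from zero, so that $\log|P_v\Omega u|$ is integrable in $u$, uniformly in $v$.

Since $H$ is invariant under $v\mapsto-v$,

$$
I_1=\frac12\iint\phi(\beta u_1)(u'\Omega u)\,v_1\{f(v_1)-f(-v_1)\}\,\frac{H}{|c|}\,du\,dv .
$$

The integrand is nonnegative, and $H/\log(1/\lambda)\to2$ almost everywhere. Because $\int|u'v|^{-1}du=\infty$, Fatou's lemma gives $I_1/\log(1/\lambda)\to\infty$. Therefore $e'(\lambda)\to-\infty$, and (i) follows from the continuity of $e$ at $0$.

(ii) Now $|\nu|\ge2$ or $\nu=-1$. Every positive definite $\Omega$ is realized by $\Sigma=\Omega^{-1}$ and $\delta=\Delta\Sigma^{1/2}\xi$, so it suffices to choose $\Omega$.

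Put $Y=W/\lambda+\Omega-P$. Then $(P+Y)u_\lambda=\mu v$ for some $\mu>0$. The second block of this equation gives $\mu|v_{(2)}|\le\|Y\|$, and so

$$
|\xi'u_\lambda|\le|Pu_\lambda|\le\|Y\|(1+1/|v_{(2)}|).
$$

By (2.2), $e(\lambda)\to1/2$ as $(\lambda,\Omega)\to(\infty,P)$.

Put $\gamma=\frac12\int_0^1D(\lambda,P)d\lambda$, which is positive by Lemma 4.1. By the preceding limit and Lemma 2.2, there are $\Lambda>1$ and an open neighborhood $\mathcal O$ of $P$ such that every positive definite $\Omega\in\mathcal O$ satisfies

$$
\int_0^1D(\lambda,\Omega)d\lambda>\gamma,\qquad |e(\lambda)-\tfrac12|<\gamma/2\quad\text{for all }\lambda\ge\Lambda. \tag{4.4}
$$

There is a singular matrix $\Omega_*\in\mathcal O$ with $D(\cdot,\Omega_*)>0$ on $[0,\Lambda]$. If $|\nu|\ge2$, take $\Omega_*=P$. If $\nu=-1$, take $\Omega_*=\Omega_\eta$ with small $\eta>0$. In that case Lemma 4.2 covers $[0,\lambda_1]$, and Lemmas 2.2 and 4.1 cover the rest of the interval.

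By Lemma 2.2, the matrix $\Omega=\Omega_*+\varepsilon I$ has the same two properties for small $\varepsilon>0$. For this $\Omega$, the function $e$ is strictly increasing on $[0,\Lambda]$. For $\lambda\ge\Lambda$, (4.4) gives

$$
e(0)<e(\Lambda)-\gamma<\tfrac12-\gamma/2<e(\lambda).\qquad\blacksquare
$$

The populations constructed in (ii) have a diagonal covariance matrix, and their means differ in only one coordinate.

## 5 The Ridge Proportional to the Trace

KHS use a random ridge of the form $\hat\lambda=\tau\operatorname{tr}S$. Write $\tilde e(\tau)$ for the EPMC of (1.1) with this choice. The dependence between $\hat\lambda$ and $S^{-1}$ is negligible in their expansion, but not in finite samples. Moreover, the case $n=p$ of (3.2) rests on the exact vanishing of the coefficient of $\omega$. Nevertheless, the conclusion survives. The proof is in Section A.3.

**Theorem 5.1** *Assume (A1), (A2) and $n\ge p$. Then the right derivative $\tilde e'(0)$ exists.*

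*(i) If $n=p$, then $\tilde e'(0)<0$ for every $(\delta,\Sigma)$.*

*(ii) If $n>p$, fix $\Delta>0$, and let $\Sigma=\operatorname{diag}(\varepsilon,1,\dots,1)$ and $\delta=\Delta\sqrt\varepsilon\,\xi$. Then $\tilde e'(0)>0$ for all sufficiently small $\varepsilon>0$.*

For $p\ge3$ and $n\ge p$, the range $n\le p^2/(p-1)$ noted by KHS consists of $n=p$ and $n=p+1$. Theorem 5.1 shows that a small ridge of their form is always beneficial at the first value, and not always at the second.

## 6 Concluding Remarks

For equal sample sizes and $p\ge2$, the existence theorem of Hoerl and Kennard carries over to LDA exactly when $p=n$ or $p=n+1$. As in regression, the range of beneficial values of $\lambda$ depends on the parameters. We do not claim that a single rule dominates LDA.

The proofs use the sample sizes only through $n$ and the positive constants $\alpha$ and $\beta$, which are proportional to $\Delta$. They therefore extend to unequal sample sizes for the ridge version of the likelihood ratio rule. That rule compares the two values $h_i'(S+\lambda I)^{-1}h_i$, where $h_i=\{N_i/(N_i+1)\}^{1/2}(x-\bar x_i)$. One takes $d$ and $y$ to be the standardized versions of $h_2-h_1$ and $h_2+h_1$, which are independent.

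The rule (1.1) with $N_1\neq N_2$ is not covered. For the random ridge, we have treated only $n\ge p$ and small $\tau$.

## A Appendix

### A.1 Proof of Theorem 3.1

**[1] A series for the derivative.** Since $\nu\ge1$, Lemma 2.2 gives

$$
e'(0)=-K\iint\phi(\beta u_1)f(v_1)|c|^{\nu-1}\xi'\rho\,du\,dv .
$$

Let $E_0$ denote expectation under the following rotation-invariant law. The vector $u$ is uniform on the sphere, $y\mid u\sim\mathcal N(0,P_u)$, and $d\sim\mathcal N_p(0,I)$ is independent of $(u,y)$. As before, $v=d/|d|$. Then

$$
E_0[e^{\beta\xi'y}y\mid u]=\beta e^{\beta^2(1-u_1^2)/2}P_u\xi=K\phi(\beta u_1)P_u\xi. \tag{A.1}
$$

Weighting by $e^{\alpha\xi'd}$ gives $v$ the density $f$. Thus, with $w=\alpha d+\beta y$,

$$
-e'(0)=KE_0[e^{\xi'w}|c|^{\nu-1}y'\rho]=K\sum_{j\ge0}\frac{F_j(\Omega)}{(2j)!},\qquad F_j(\Omega)=E_0[(\xi'w)^{2j}|c|^{\nu-1}y'\rho].
$$

Termwise integration is justified by Gaussian exponential moments. The odd terms vanish by the symmetry $(d,y)\mapsto(-d,-y)$.

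The functional $F_j$ is linear in $\Omega$ and invariant under orthogonal maps fixing $\xi$. Hence

$$
F_j(\Omega)=\omega F_j(\xi\xi')+\bar\omega\{F_j(I)-F_j(\xi\xi')\}. \tag{A.2}
$$

**[2] Evaluation of $F_j(I)$ and $F_j(\xi\xi')$.** Neither quantity depends on the unit vector $\xi$, so we may average over a uniformly distributed $\xi$. With $\kappa_j=(2j-1)!!/\{p(p+2)\cdots(p+2j-2)\}$, we have

$$
E_\xi[(\xi'w)^{2j}]=\kappa_j|w|^{2j},\qquad E_\xi[(\xi'w)^{2j}\xi\xi']=\frac{\kappa_j}{p+2j}\{|w|^{2j}I+2j|w|^{2j-2}ww'\}.
$$

For $\Omega=I$, we have $y'\rho=y'v$. For $\Omega=ww'$, the relation $u'w=\alpha c|d|$ gives $y'\rho=-\alpha\beta c^2|d||y|^2$. Put

$$
G_j=\alpha\beta E_0[|c|^{\nu+1}|d||y|^2|w|^{2j-2}],\qquad j\ge1.
$$

The rotations $d\mapsto\exp\{s(yu'-uy')\}d$ preserve the law. At $s=0$, the derivatives of $c$ and $|w|^2$ with respect to $s$ are $-y'v$ and $2\alpha\beta c|d||y|^2$. Differentiating the constant function $E_0[c|c|^{\nu-1}|w|^{2j}]$ of $s$ therefore gives

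$$
\nu E_0[|c|^{\nu-1}(y'v)|w|^{2j}]=2jG_j,
$$

where the right side is zero for $j=0$. It follows that $F_0=0$, and that for $j\ge1$

$$
F_j(I)=\frac{2j\kappa_jG_j}{\nu},\qquad F_j(\xi\xi')=\frac{F_j(I)-2j\kappa_jG_j}{p+2j}=-\frac{m}{p+2j}F_j(I).
$$

Substituting into (A.2), we obtain

$$
-e'(0)=K\sum_{j\ge1}\frac{2j\kappa_jG_j}{(2j)!\,(p+2j)}\{(n+2j)\bar\omega-m\omega\}. \tag{A.3}
$$

**[3] Evaluation of $G_j$.** Weight the law by $|c|^{\nu+1}|d||y|^2$. Then $|d|^2$ and $|y|^2$ become independent $\chi^2_{p+1}$ variables. The cosine $s=v'y/|y|$ is independent of them, with density proportional to

$$
(1-s^2)^{(p-3)/2+(\nu+1)/2}=(1-s^2)^{(N-3)/2}.
$$

This is the law of the cosine between two independent uniform directions in $\mathbb R^N$.

A $\chi^2_{p+1}$ variable is the product of independent $\mathrm{Beta}(a,b-a)$ and $\chi_N^2$ variables. So under the weighted law, $|w|^2$ is distributed as $(\alpha^2X_1+\beta^2X_2)\chi^2_N$, where $X_1,X_2\sim\mathrm{Beta}(a,b-a)$ and the three variables are independent. Therefore

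$$
G_{j+1}=K2^j(b)_jE[(\alpha^2X_1+\beta^2X_2)^j],
$$

with $K$ independent of $j$. The weight of the term with index $j+1$ in (A.3) is thus proportional to

$$
\frac{(b)_j}{(a+3/2)_j\,j!}\,E\Big[\Big(\frac{\alpha^2X_1+\beta^2X_2}2\Big)^j\Big]=\sum_{i+l=j}q_{il}.
$$

Since $n+2(j+1)=N+2j$, this proves (3.2).

**[4] Properties of $\theta$.** Put $j=i+l$. Since $a<b$, we have $(a+i)/(b+i)\le(a+j)/(b+j)$, and so

$$
\frac{2(i+1)q_{i+1,l}}{q_{il}}=\alpha^2\,\frac{b+j}{a+3/2+j}\,\frac{a+i}{b+i}<\alpha^2 .
$$

The analogous inequality holds for $l$ and $\beta^2$. These show that the series converge, and summing them gives the upper bound in (3.3).

Since $a\ge1$, we also have $(j+1)/(i+1)\ge(a+j)/(a+i)$. Hence

$$
\frac{2(j+1)q_{i+1,l}}{q_{il}}\ge\alpha^2\frac{a+j}{a+3/2+j},
$$

which implies $\alpha^2q_{il}\le\{2(j+1)+3\}q_{i+1,l}$. Summing gives $\alpha^2<\theta-N+3$. Clearly $\theta>N$.

Finally, $q_{il}$ is a positive constant times $\Delta^{2(i+l)}$. The derivative of $\theta$ with respect to $\log\Delta^2$ is therefore twice the variance of $i+l$ under the normalized weights, which is positive. ■

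### A.2 Proof of Lemma 4.2

Here $k=1$ and $\psi_1(s)=\sqrt{2\pi}e^{-s}$. By (4.2),

$$
D(\lambda,\Omega_\eta)=K(1+\eta)\iint\phi(\beta u_1)f(v_1)\frac{u_1z_2}{|\rho|}\exp\Big\{-\frac{\lambda(|\rho|+\rho'v)}{c^2}\Big\}du\,dv. \tag{A.4}
$$

By (4.3), the ratio $u_1z_2/|\rho|$ is bounded uniformly for $0\le\eta\le1$.

**[1] The sign at $\lambda=0$.** Put $\zeta=(u_2,-(1+\eta)u_1,0,\dots,0)'$ and $z_0=\zeta'v$. The components of $\rho$ are

$$
\rho_1=u_2z_0-(1+\eta)u_1z_2,\qquad \rho_2=-u_1z_0-u_2z_2,\qquad \rho_{(2)}=(u'\Omega_\eta u)v_{(2)}.
$$

Hence

$$
|\rho|^2=r^2z_0^2+|\Omega_\eta u|^2z_2^2+(u'\Omega_\eta u)^2|v_{(2)}|^2-2\eta(u_2z_0)(u_1z_2).
$$

Let $R_1$ be the reflection in $\zeta^\perp$. It reverses $z_0$ and changes $v_1$ by $-2u_2z_0/|\zeta|^2$. Apply (4.1) with $G=1/|\rho|$, choosing from each orbit the point with $u_2z_0>0$ and $u_1z_2>0$. All three factors are positive when $\eta>0$. Thus $D(0,\Omega_\eta)>0$.

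**[2] The increment in $\lambda$.** Write $v=cu+(1-c^2)^{1/2}h$, where $h$ is a unit vector in $u^\perp$. Then $dv=(1-c^2)^{(p-3)/2}dc\,dh$, and $p\ge3$. Subtract from (A.4) its value at $\lambda=0$, and substitute $c=\sqrt\lambda\,s$.

Since $0\le|\rho|+\rho'v\le2|\rho|$, the resulting integrand is bounded by a constant times $\min(1,s^{-2})$. As $(\lambda,\eta)\to(0,0)$, we have $v\to h$ and $\rho\to r^2h$. By dominated convergence, $\lambda^{-1/2}\{D(\lambda,\Omega_\eta)-D(0,\Omega_\eta)\}$ tends to

$$
-K\int\phi(\beta u_1)\frac{u_1}{r^2}\Big\{\int_{-\infty}^\infty(1-e^{-2r^2/s^2})ds\Big\}\Big\{\int f(h_1)\,u_{(2)}'h_{(2)}\,dh\Big\}du .
$$

Because $f$ is strictly increasing, $\int f(h_1)h\,dh$ is a positive multiple of $P_u\xi$. The second block of $P_u\xi$ is $-u_1u_{(2)}$. So the last factor is a positive multiple of $-u_1|u_{(2)}|^2$, and the limit is positive.

Hence $D(\lambda,\Omega_\eta)\ge D(0,\Omega_\eta)$ for all small $\lambda$ and $\eta$. Together with [1], this proves the lemma. ■

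### A.3 Proof of Theorem 5.1

**[1] The derivative.** Write $u=u_0$. Lemma 2.1 at $\lambda=0$ shows that $(u,v)$ has density $Kf(v_1)c^\nu$ on $\{c>0\}$. It also shows that

$$
W=s\,vv'+V,
$$

where, given $(u,v)$, the variables $s\sim\chi^2_\nu$ and $V\sim\mathcal W_{p-1}(I,n+1)$ on $u^\perp$ are independent. The two extra degrees of freedom come from the factor $\det V$ in (2.4).

The vector $(W+\lambda\Omega)u_\lambda$ is parallel to $v$. Multiplying it by $I-vu'/c$, a matrix of norm $1/c$, gives

$$
|P_uu_\lambda|\le\lambda Z,\qquad Z=\|\Omega\|\|V^{-1}\|/c .
$$

If $\lambda Z<1$, continuity in $\lambda$ shows that $u'u_\lambda>0$. Hence $|u_\lambda-u|\le2\lambda Z$ for all $\lambda$. Also $\operatorname{tr}S=\operatorname{tr}\Sigma W$ and $E[Z\operatorname{tr}\Sigma W]<\infty$, since $\nu\ge1$. Dominated convergence now gives

$$
\tilde e'(0)=-\beta E[\phi(\beta u_1)(\operatorname{tr}\Sigma W)\,\xi'V^{-1}\rho/c].
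$$

For $V\sim\mathcal W_{p-1}(\Psi,n+1)$, it is standard that $E[V^{-1}]=\Psi^{-1}/\nu$. Differentiating this identity with respect to $\Psi^{-1}$ at $\Psi=I$ yields

$$
\nu E[(\operatorname{tr}\Sigma V)V^{-1}\mid u,v]=(n+1)(\operatorname{tr}\Sigma P_u)P_u-2P_u\Sigma P_u .
$$

Therefore, using evenness in $u$ as before,

$$
\tilde e'(0)=-K\iint\phi(\beta u_1)f(v_1)|c|^{\nu-1}\xi'\tilde\rho\,du\,dv, \tag{A.5}
$$

where

$$
\tilde\rho=\{\nu\,v'\Sigma v+(n+1)\operatorname{tr}\Sigma P_u\}\rho-2P_u\Sigma\rho .
$$

**[2] The case $n>p$.** As $\varepsilon\to0$, we have $\varepsilon\Omega\to\xi\xi'$ and $\Sigma\to P_\xi$. In the notation of Section 4 with $k=0$, it follows that, uniformly in $(u,v)$,

$$
\varepsilon\,\xi'\tilde\rho\to-u_1z_2J,\qquad J=\nu(1-v_1^2)+(n+1)(p-2)+(n-1)u_1^2 .
$$

The factor $J$ is positive almost everywhere and is invariant under the two reflections in the proof of Lemma 4.1. Apply (4.1) with $G=J|z_1+z_2|^{\nu-1}$. Since $\nu\ge2$, the limit of $\varepsilon\tilde e'(0)$ is positive. This proves (ii).

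**[3] The case $n=p$.** Here $\nu=1$. Insert (A.1) into (A.5), and put $h=y/|y|$. Under $E_0$, the pair $(u,h)$ is a uniformly distributed orthonormal pair, independent of $|y|\sim\chi_{p-1}$. Weighting by $|y|e^{\beta\xi'y}$ gives $y$ the law $\mathcal N_p(\beta\xi,I)$. Consequently

$$
-\tilde e'(0)=KE[h'\tilde\rho],
$$

where $v$ and $h$ are the directions of independent $\mathcal N_p(\alpha\xi,I)$ and $\mathcal N_p(\beta\xi,I)$ vectors. Given these, $u$ is uniform on the unit sphere of $h^\perp$, so that

$$
E[uu'\mid v,h]=\frac{P_h}{p-1},\qquad E[(u'\Sigma u)uu'\mid v,h]=\frac{(\operatorname{tr}\Sigma P_h)P_h+2P_h\Sigma P_h}{(p-1)(p+1)}.
$$

Put $Q=(\operatorname{tr}\Omega)I-\Omega$. Using $\Sigma\Omega=I$ and $h'\Sigma\rho=(u'\Omega u)h'\Sigma v$, we get

$$
(p-1)E[h'\tilde\rho\mid v,h]=(v'\Sigma v+h'\Sigma h)\,h'Qv+\{p(\operatorname{tr}\Sigma)h'Qv-2(p-2)h'v-2(\operatorname{tr}\Omega)h'\Sigma v\}. \tag{A.6}
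$$

Let $\sigma=\Sigma_{11}$, $\sigma_*=\operatorname{tr}\Sigma-\sigma$ and $\omega_*=\operatorname{tr}\Omega-\omega$. The means $E[v]$ and $E[h]$ are positive multiples of $\xi$. Also,

$$
\xi'Q\,E[(v'\Sigma v)v]=\omega_*\{\sigma E[v_1^3]+\sigma_*E[v_1v_2^2]\}+2(\sigma\omega-1)E[v_1v_2^2].
$$

This is positive, because $\sigma\omega\ge1$ and both moments are positive. The same holds with $h$ in place of $v$. So the first term in (A.6) has positive expectation.

The expectation of the term in braces is a positive multiple of

$$
(p-2)(\sigma+\sigma_*)\omega_*+2\{\sigma_*\omega_*-(p-2)-\sigma\omega\}.
$$

This is nonnegative, since

$$
\sigma_*\omega_*=(\operatorname{tr}P_\xi\Sigma P_\xi)(\operatorname{tr}P_\xi\Omega P_\xi)\ge\operatorname{tr}\Sigma P_\xi\Omega P_\xi=p-2+\sigma\omega .
$$

Hence $\tilde e'(0)<0$, which proves (i). ■
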